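# Calibration from scalar linear outputs with smooth positive densities: regularity on ellipsoids and blow-up on high-dimensional cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative proportional fitting procedure (IPFP) calibrates a parameter distribution to several unpaired output distributions. We ask whether smooth input gives a bounded calibrated density, and how fast the iteration finds it. Consider finitely many scalar linear outputs, with reference and data-generating densities that are positive and $C^2$ up to the boundary. The answer depends on the shape of the parameter domain. On an ellipsoid, for any number of outputs, the information projection is the reference density times a product of continuous positive functions of the outputs. It is Lipschitz stable in Hellinger distance among distributions of product form, and the unmodified IPFP converges to it faster than every power of the number of steps. This covers maximum entropy tomography on the disc. On every cube of sufficiently high dimension, we construct five linear outputs and a positive $C^\infty$ data-generating density for which the projection of the uniform reference has an unbounded density and IPFP is at best polynomially fast.

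## 1 Introduction

IPFP was introduced to adjust tables to known totals [9], and it is now a standard way to compute information projections (I-projections) [7]. Let $P_0$ be a reference distribution on a parameter space $\Lambda$, let $Q_1,\dots,Q_t$ be model outputs, and let $\mu_1,\dots,\mu_t$ be their observed distributions. The calibrated distribution is

$$
P^*=\arg\min\{\mathrm{D_{KL}}(P\Vert P_0):\ Q_{j\sharp}P=\mu_j,\ j=1,\dots,t\}. \tag{1.1}
$$

IPFP enforces one constraint at a time, by multiplying the current density by a function of one output.

**IPFP for statistical calibration.** Shi and Estep [18] propose to use many low-dimensional outputs, so that only low-dimensional densities have to be estimated. They point out that the joint law of the outputs is then singular with respect to the product of its marginals. They prove convergence under conditions on the whole sequence of iterates, and ask how the choice of outputs affects speed and accuracy.

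Their checkable sufficient condition requires weak dependence between the outputs. It fails for $t>l$ linear outputs on $\mathbb R^l$, because one output is then a function of the others.

Two questions therefore arise already for linear models. If the reference and the true density are smooth and positive, is the density of $P^*$ bounded, or can calibration create spikes and holes? How fast does IPFP converge?

The difficulty is at the extreme values of an output, where its level sets shrink to a point. There one factor of the density can blow up while the others vanish, with no visible effect on any pushforward. We show that this cannot happen on an ellipsoid and that it does happen on a cube.

**Related convergence results.** Rüschendorf [16] treats two marginals, and Brannan and Gerolin [3] treat two marginals with an integrable cost. For several marginals and a bounded cost, the potentials are bounded [10] and the convergence is geometric [5]. These results use a density with respect to a product measure.

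Eckstein and Lakhal [11] obtain geometric rates for general linear constraints, given a closed sum of the constraint spaces and bounds on the iterates. Jiang et al. [13] prove convergence for pushforward constraints under an asymptotic condition on the iterates. None of these results supplies bounds for the linear problem above. In general, even the existence of a product representation of $P^*$ is delicate [17].

**Relation to tomography.** For linear outputs, (1.1) is maximum entropy tomography, and IPFP is the continuous form of Minerbo's MENT iteration [15]. The least squares version on the disc is well understood [8, 12, 14]. For the entropy version, we know of no earlier proof that the factors are bounded, or of a convergence rate without discretization.

**Summary.** The paper makes three contributions.

- For scalar linear outputs on an ellipsoid and positive $C^2$ densities, $P^*$ has continuous positive factors (Theorem 2.1). There is no smallness condition and no restriction on $t$.
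- For any model with compact pairwise conditional expectations and a solution with bounded potentials, we prove a global stability inequality and convergence faster than every power (Theorems 2.2 and 2.3). Both apply in the setting of Theorem 2.1.
- On cubes of high dimension, boundedness and the fast rate can both fail, even for a uniform reference and a positive $C^\infty$ true density (Theorem 3.1).

Several tools come from elsewhere. Gegenbauer expansions of ridge functions are classical in tomography [8, 14]. Compactness of conditional expectations, and the resulting closedness of sum spaces in $L^2$, come from additive regression [2, 4]. Our level-set estimates follow the truncation method of Stampacchia [19], and Lemma 2.1 is related in spirit to sublevel set inequalities [6].

Section 2 states the positive results and Section 3 the counterexample. Section 4 lists what remains open. The proofs are in Section 5.

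### 1.1 Preliminary

Throughout, $t\ge2$. A probability measure is *feasible* if it satisfies the constraints in (1.1). For a tuple $f=(f_1,\dots,f_t)$ of real measurable functions, called *potentials*, put

$$Sf=\sum_{j=1}^t f_j(Q_j).$$

Inside events and integrals over $\Lambda$ we abbreviate $f_j(Q_j)$ to $f_j$. A probability measure has *product form* if it equals $e^{Sf}P_0$ for some $f$.

Suppose that $P^*=e^{Sf}P_0$ is feasible and $f_j\in L^1(\mu_j)$. Then every feasible $P$ satisfies

$$
\mathrm{D_{KL}}(P\Vert P_0)=\mathrm{D_{KL}}(P\Vert P^*)+\sum_j\int f_j\,d\mu_j, \tag{1.2}
$$

so $P^*$ is the unique I-projection [7].

We index IPFP by single steps. For $n\ge1$ and $j\equiv n \pmod t$,

$$
dP_n=\frac{dP_{n-1}}{m_n},\qquad m_n=\frac{d(Q_{j\sharp}P_{n-1})}{d\mu_j}(Q_j). \tag{1.3}
$$

The Hellinger distance is defined by $h(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, and it satisfies $h^2\le\mathrm{D_{KL}}$. The letters $c,C$ denote positive constants that may change from line to line.

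## 2 The regularity of the solution and the convergence of IPFP

We begin with a condition that involves only two outputs at a time.

**Assumption 2.1.** There is a probability measure $R_0$, with $\ln(dR_0/dP_0)$ bounded, such that for all $j\ne k$ the operator $\varphi\mapsto\mathbb E_{R_0}[\varphi(Q_k)\mid Q_j]$ is compact from $L^2(Q_{k\sharp}R_0)$ to $L^2(Q_{j\sharp}R_0)$.

Let $N$ be the space of square-integrable tuples $z$ with $Sz=0$. Fix any probability measure $R$ with $\ln(dR/dP_0)$ bounded, and define

$$
U(u)=\int\min(1,u^2)\,dR,\qquad \Theta(f)=\sum_jU(f_j).
$$

The first lemma says that a sum which is small in probability can be split into small terms. It needs no integrability.

**Lemma 2.1.** *Under Assumption 2.1 there is $C_0$ such that every measurable tuple $f$ satisfies*

$$\inf_{z\in N}\Theta(f-z)\le C_0\,U(Sf).$$

*In particular, the space of functions $Sf$ is closed under convergence in probability.*

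The proof is in Subsection 5.1. We now turn to the linear model.

**Assumption 2.2.** The domain $\Lambda\subset\mathbb R^l$, $l\ge2$, is a closed solid ellipsoid. The outputs are nonzero linear forms, no two of them proportional. The data are $\mu_j=Q_{j\sharp}P_\Lambda$. The measures $P_0$ and $P_\Lambda$ have strictly positive densities $\rho_0,\rho_\Lambda\in C^2(\Lambda)$.

After affine changes of variables, $\Lambda$ is the unit ball and $Q_j(x)=\theta_j\cdot x$ with $|\theta_j|=1$.

Let $\mathbb S$ be the unit sphere in $\mathbb R^{l+2}$, with uniform probability measure $\sigma$. Projection onto the first $l$ coordinates maps $\sigma$ to the uniform distribution on the ball. We therefore regard functions on $\Lambda$ as functions on $\mathbb S$, and take densities with respect to $\sigma$. The Laplacian of $\mathbb S$ maps a function of $Q_j$ to another function of $Q_j$, for every $j$ at once. This gives a bound on the Fisher information of the solution.

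**Lemma 2.2.** *Assumption 2.2 implies Assumption 2.1. It also implies that there is a feasible measure $e^gP_0$ of product form with*

$$\|e^{g/2}\|_{H^1(\mathbb S)}\le C.$$

*Here $C$ depends on $l,\rho_0,\rho_\Lambda$, but not on the number or the directions of the outputs.*

The level sets of a scalar output are hypersurfaces. By the trace theorem, the bound prevents the mass of a level set from concentrating near a point. This leads to the main theorem.

**Theorem 2.1 (Regularity).** *Under Assumption 2.2, the I-projection is*

$$dP^*=\prod_{j=1}^t a_j(Q_j)\,dP_0,$$

*where each $a_j$ is continuous and strictly positive on the closed interval $Q_j(\Lambda)$.*

The lemma and the theorem are proved in Subsections 5.2 and 5.3. The next two results hold on arbitrary measurable spaces, and are proved in Subsections 5.4 and 5.5.

**Assumption 2.3.** There is a feasible measure $P^*=e^{Sf^*}P_0$ with bounded potentials $f^*$.

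**Theorem 2.2 (Stability).** *Under Assumptions 2.1 and 2.3 there is $C$ such that every probability measure $P$ of product form satisfies*

$$h(P,P^*)^2\le C\sum_{j=1}^t h(Q_{j\sharp}P,\mu_j)^2.$$

No bound on the potentials of $P$ is required. This matters because we have no uniform bound on the potentials of the iterates.

**Theorem 2.3 (Rate).** *Under Assumptions 2.1 and 2.3, for every $a>0$,*

$$\mathrm{D_{KL}}(P^*\Vert P_n)=O(n^{-a}),\qquad \|P_n-P^*\|_{TV}=O(n^{-a}).$$

**Corollary 2.1.** *The conclusions of Theorems 2.2 and 2.3 hold under Assumption 2.2 alone.*

*Proof.* Lemma 2.2 gives Assumption 2.1, and Theorem 2.1 gives Assumption 2.3. ∎

**Remark 2.1.** Theorem 2.2 turns a residual into an error bound. Suppose that each estimate $\hat\mu_j$ is within Hellinger distance $\varepsilon$ of $\mu_j$. The estimates need not be compatible with each other. Any measure of product form whose pushforwards are within $\varepsilon'$ of them is within $C(\varepsilon+\varepsilon')$ of $P^*$. The constant depends on the problem, and in particular on $l$ and $t$.

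**Remark 2.2.** The results are unchanged by reparametrizing $\Lambda$ or by applying a strictly monotone function to each output. They therefore apply to the decay model $xe^{-\theta y}$ of [18] when $x>0$, the point $(\ln x,y)$ ranges over an ellipse, and both densities are positive and $C^2$.

## 3 A singular solution on a cube

Parameter domains are often specified by one interval per parameter, as in the epidemic example of [18]. Theorem 2.1 does not extend to such domains.

**Theorem 3.1 (Blow-up).** *For every sufficiently large $l$, let $P_0$ be uniform on $\Lambda=[0,1]^l$. There are five linearly independent linear outputs and a strictly positive density $\rho_\Lambda\in C^\infty(\Lambda)$ such that, for the data $\mu_j=Q_{j\sharp}P_\Lambda$:*

1. *The density $p^*$ of the I-projection is smooth away from the origin. For small $r>0$ it satisfies $p^*(r,0,\dots,0)=c\,r^{1-l}$, so it is essentially unbounded.*
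2. *Near the origin, $p^*(x)\le e^{-c/|x|}$ on a cone with nonempty interior.*
3. *$\limsup_{n\to\infty}n^{l+4}\,\|P_n-P^*\|_{TV}=\infty$.*

The construction, given in Subsection 5.6, uses potentials with simple poles at zero. Their leading terms cancel on two edges of the cube and have a negative sum elsewhere, so the mass near the corner collapses onto those edges. The outputs are chosen so that they cannot distinguish this configuration from a smooth density.

## 4 Conclusions and future directions

For scalar linear outputs and smooth positive densities, the shape of the domain affects both the solution and the algorithm. On an ellipsoid, the solution is continuous, positive and stable, and IPFP is faster than every power. On a high-dimensional cube, the exact solution can have a singularity that is absent from both the reference and the truth.

We have not proved a geometric rate on the ellipsoid. The proof of Theorem 2.1 uses the exact symmetry of the sphere, and it does not cover other smooth convex domains, general nonlinear outputs or vector-valued outputs. We also do not know the smallest dimension in which a cube admits a singular solution.

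## 5 Proofs

### 5.1 Proof of Lemma 2.1

Put $\beta(f)=R(|f_j|>1\text{ for at least two indices }j)$. Compactness is used only through the following two facts:

$$
\operatorname{dist}_{L^2}(f,N)\le C\|Sf\|_{L^2(R)}\quad\text{for square-integrable }f, \tag{5.1}
$$

$$
\beta(f)=o(\Theta(f))\quad\text{as }\Theta(f)\to0,\text{ uniformly in }f. \tag{5.2}
$$

Both are unaffected by a change of measure with bounded log-density, so it suffices to prove them for $R=R_0$.

The operator $S^*S$ is the identity plus a compact operator, which gives (5.1). For (5.2), let $A\in\sigma(Q_j)$ and $B\in\sigma(Q_k)$, $j\ne k$, have probability at most $\delta$. As $\delta\to0$, the functions $\delta^{-1/2}1_B$ tend weakly to zero in $L^2$, for any choice of the sets $B$. By compactness, $\|\mathbb E[1_B\mid Q_j]\|_2=o(\sqrt\delta)$ uniformly in $B$. Hence $R(A\cap B)=o(\delta)$.

Write $\Theta^*(f)=\inf_{z\in N}\Theta(f-z)$ and $U=U(Sf)$. Let $\tilde f_j=f_j1_{\{|f_j|\le t\}}$ and $b=\sum_jR(|f_j|>t)$. If $|f_j|>t$ and all other terms are at most $1$ in absolute value, then $|Sf|>1$. Thus $b\le t(U+\beta(f))$.

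The function $S\tilde f$ is bounded by $t^2$, and it equals $Sf$ outside a set of probability at most $b$. So $\|S\tilde f\|_2^2\le t^4(U+b)$. By (5.1),

$$
\Theta^*(f)\le\operatorname{dist}_{L^2}(\tilde f,N)^2+b\le C_1\big(U+\beta(f)\big).
$$

Apply this to $f-z$ along a minimizing sequence $z\in N$, and use (5.2) to absorb the last term. We obtain $\delta>0$ such that

$$
\Theta^*(f)<\delta\quad\Longrightarrow\quad\Theta^*(f)\le2C_1U(Sf). \tag{5.3}
$$

We remove the smallness condition by scaling. Suppose that $8C_1U<\delta$. For large $k$ we have $\Theta^*(2^{-k}f)<\delta$. Whenever this holds for some $k\ge1$, (5.3) gives

$$\Theta^*(2^{-k+1}f)\le4\Theta^*(2^{-k}f)\le8C_1U<\delta.$$

Descending to $k=0$ yields $\Theta^*(f)\le2C_1U$. If instead $8C_1U\ge\delta$, the required inequality follows from $\Theta^*\le t$.

Finally, let $Sf^n\to g$ in probability. Pass to a subsequence with $U(Sf^{n+1}-Sf^n)\le8^{-n}$, and choose $z^n\in N$ with $\Theta(f^{n+1}-f^n-z^n)\le C8^{-n}$. By Chebyshev's inequality and the Borel–Cantelli lemma, the series $f=f^1+\sum_n(f^{n+1}-f^n-z^n)$ converges almost everywhere in each component. Its sum satisfies $Sf=g$. ∎

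### 5.2 Proof of Lemma 2.2

Let $G_m$ be the Gegenbauer polynomials of $\mathbb S$, normalized by $G_m(1)=1$. They form an orthogonal basis of $L^2(Q_{j\sharp}\sigma)$. The Funk–Hecke formula gives

$$\mathbb E_\sigma[G_m(Q_k)\mid Q_j]=G_m(\theta_j\cdot\theta_k)\,G_m(Q_j).$$

Since $G_m(y)\to0$ for $|y|<1$, Assumption 2.1 holds with $R_0$ uniform.

*Polynomial approximations.* Let $V_m$ be the span of the functions $Q_j^k$ with $1\le j\le t$ and $0\le k\le m$. We have the pointwise bound $\rho_0e^g-\rho_\Lambda g\ge c|g|-C$. Hence $\int(\rho_0e^g-\rho_\Lambda g)\,d\sigma$ has a minimizer $g_m$ in $V_m$, and comparison with $g=0$ gives $\|g_m\|_{L^1}\le C$. The first-order condition is

$$
\int v\,\rho_0e^{g_m}\,d\sigma=\int v\,\rho_\Lambda\,d\sigma,\qquad v\in V_m. \tag{5.4}
$$

In particular, $P^{(m)}=e^{g_m}P_0$ is a probability measure.

*The energy bound.* The Laplace–Beltrami operator $L$ of $\mathbb S$ satisfies

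$$L[\varphi(Q_j)]=(1-Q_j^2)\varphi''(Q_j)-(l+1)Q_j\varphi'(Q_j),$$

so $LV_m\subset V_m$. Take $v=Lg_m$ in (5.4) and integrate by parts on both sides. With $I_m=\int|\nabla g_m|^2\,dP^{(m)}$, we obtain

$$
\begin{aligned}
I_m&=-\int\nabla g_m\cdot\nabla\ln\rho_0\,dP^{(m)}-\int g_m\,L\rho_\Lambda\,d\sigma\\
&\le\|\nabla\ln\rho_0\|_\infty\sqrt{I_m}+\|g_m\|_{L^1}\|L\rho_\Lambda\|_\infty .
\end{aligned}
$$

Thus $e^{g_m/2}$ is bounded in $H^1(\mathbb S)$, by a constant that does not depend on $m$ or on the outputs.

*The limit.* If $P$ agrees with $P_\Lambda$ on $V_m$, then (5.4) gives

$$\mathrm{D_{KL}}(P\Vert P_0)=\mathrm{D_{KL}}(P\Vert P^{(m)})+\mathrm{D_{KL}}(P^{(m)}\Vert P_0).$$

Take first $P=P_\Lambda$ and then $P=P^{(m')}$ with $m'>m$. It follows that $\mathrm{D_{KL}}(P^{(m)}\Vert P_0)$ is bounded and increasing. By Pinsker's inequality, $P^{(m)}$ is Cauchy in total variation. Its limit matches all moments of each compactly supported $\mu_j$, so it is feasible.

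Write the limit as $e^gP_0$. Along a subsequence, $g_m\to g$ almost everywhere, and Fatou's lemma shows that $g$ is integrable, hence finite. Lemma 2.1 gives $g=Sf$. Since $e^{g_m/2}\to e^{g/2}$ in $L^2$, the $H^1$ bound passes to the limit. ∎

### 5.3 Proof of Theorem 2.1

Take $g=Sf$ from Lemma 2.2 and put $a_j=e^{f_j}$. Let $\mathbb E_{j,y}$ denote the uniform average over the $l$-dimensional sphere $\{Q_j=y\}\subset\mathbb S$. Feasibility means that, for almost every $y$,

$$
a_j(y)\,b_j(y)=\mathbb E_{j,y}[\rho_\Lambda],\qquad b_j(y)=\mathbb E_{j,y}\Big[\rho_0\prod_{k\ne j}a_k(Q_k)\Big]. \tag{5.5}
$$

The function $\mathbb E_{j,y}[\rho_\Lambda]$ is continuous on $[-1,1]$ and is at least $c_*=\min\rho_\Lambda>0$.

Under $\mathbb E_{j,y}$, the output $Q_k$, $k\ne j$, has the law of

$$
\tau y+\sqrt{(1-\tau^2)(1-y^2)}\;\xi,\qquad \tau=\theta_j\cdot\theta_k\in(-1,1), \tag{5.6}
$$

where $\xi$ has a bounded density proportional to $(1-\xi^2)^{(l-2)/2}$. Fix a compact interval $I\subset(-1,1)$. For $y\in I$, the laws (5.6) have uniformly bounded Lebesgue densities.

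*Upper bound in the interior.* The Lebesgue measure of $\{a_k<\varepsilon\}$ tends to zero with $\varepsilon$. For small $\varepsilon$, all the factors $a_k(Q_k)$, $k\ne j$, are therefore at least $\varepsilon$ with conditional probability at least $1/2$, uniformly in $y\in I$. So $b_j$ is bounded below on $I$. By (5.5), each $a_j$ is essentially bounded on every compact subinterval of $(-1,1)$.

*Lower bound in the interior.* On a compact manifold of dimension $l+1\ge3$, the trace on a smooth hypersurface maps $H^1$ boundedly into $L^{2l/(l-1)}$ [1]. The band $\{Q_j\in I\}$ is diffeomorphic to the product of $I$ and a sphere, so the trace constants are uniform in $y\in I$. Lemma 2.2 thus gives

$$\mathbb E_{j,y}\big[e^{gl/(l-1)}\big]\le C_I\quad\text{for almost every }y\in I.$$

Let $Z=\{\max_{k\ne j}|Q_k|>1-\varepsilon\}$. By (5.6), its conditional probability is at most $C_I\varepsilon$. By Hölder's inequality, we can fix $\varepsilon$ so that $\mathbb E_{j,y}[\rho_0e^g1_Z]\le c_*/2$ for almost every $y\in I$.

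Outside $Z$, the factors $a_k(Q_k)$, $k\ne j$, are bounded by the previous step. Hence

$$c_*/2\le\mathbb E_{j,y}[\rho_0e^g1_{Z^c}]\le C\,a_j(y).$$

*The endpoints.* By (5.6), when $|y|$ is close to $1$, every $Q_k$ with $k\ne j$ stays in a fixed compact subinterval of $(-1,1)$. The two previous steps then bound $b_j(y)$ above and below. So $\ln a_j$ is essentially bounded on all of $[-1,1]$, and (1.2) identifies $e^gP_0$ with $P^*$.

*Continuity.* Approximate each $a_k$ in $L^1[-1,1]$ by uniformly bounded continuous functions. The corresponding approximations of $b_j$ are continuous, and by (5.6) they converge uniformly on $I$. Hence $b_j$ is continuous on $(-1,1)$, and (5.5) gives a continuous version of each $a_j$ there. With these versions, (5.6) shows that $b_j$ has positive limits at $\pm1$. The same then holds for $a_j$. ∎

### 5.4 Proof of Theorem 2.2

In this subsection and the next, $U$, $\Theta$ and $\beta$ are defined with $R=P^*$. We first bound the tails of the potentials.

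**Lemma 5.1.** *Let $P=e^{Sf}P^*$ be a probability measure. Let $K,K'\ge1$ and $\alpha,\alpha'\ge0$ be such that, for every $j$ and every $A\in\sigma(Q_j)$,*

$$P^*(A)\le KP(A)+\alpha,\qquad P(A)\le K'P^*(A)+\alpha'.$$

*There is $M=M(t,K,K')\ge1$ such that, for all $s\ge1$,*

$$\sum_jP^*(|f_j|>Ms)\le C_t\big(KK'\beta(f/s)+K\alpha'+\alpha\big).$$

*Proof.* Put $\ell=\ln(2KK')$, $M=t(\ell+t)$ and $\beta=\beta(f/s)$. Define

$$A_j=\{f_j>(\ell+t)s\},\qquad B_j=\{f_j<-Ms\}.$$

On $A_j$, outside the event defining $\beta$, we have $Sf\ge\ell$. So $P^*(A_j)\le\beta+P(A_j)/(2KK')$. Together with the second hypothesis, this gives

$$P(A_j)\le2K'\beta+2\alpha',\qquad P^*(A_j)\le2\beta+\alpha'.$$

On $B_j\setminus\bigcup_kA_k$ we have $Sf\le-\ell$. So

$$P(B_j)\le\frac{P^*(B_j)}{2K}+2t(K'\beta+\alpha').$$

The first hypothesis now gives $P^*(B_j)\le4tK(K'\beta+\alpha')+2\alpha$. Finally, $\{|f_j|>Ms\}\subset A_j\cup B_j$. ∎

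To prove the theorem, write $P=e^uP^*$ with $u=Sf$, and assume $P\ne P^*$. Put $r^2=\sum_jh(Q_{j\sharp}P,\mu_j)^2$. For $A\in\sigma(Q_j)$ we have $|\sqrt{P(A)}-\sqrt{P^*(A)}|\le r$. Hence Lemma 5.1 applies with $K=K'=2$ and $\alpha=\alpha'=2r^2$.

Fix $s\ge1$ and let $U_s=U(u/s)$. By Lemma 2.1, we may choose the representation $u=Sf$ so that $\Theta(f/s)\le2C_0U_s$. Let $G=\{\max_j|f_j|\le Ms\}$ and $\beta=\beta(f/s)$. Lemma 5.1 and its second hypothesis give

$$
P^*(G^c)+P(G^c)\le C(\beta+r^2). \tag{5.7}
$$

We use the test functions $v_j=s^{-1}f_j1_{\{|f_j|\le Ms\}}$. They satisfy $|v_j|\le M$ and $\|v_j\|_2^2\le CU_s$. Let $q_j=d(Q_{j\sharp}P)/d\mu_j$. Since $q_j-1=2(\sqrt{q_j}-1)+(\sqrt{q_j}-1)^2$,

$$
\int Sv\,(e^u-1)\,dP^*=\sum_j\int v_j(q_j-1)\,d\mu_j\le C\big(r\sqrt{U_s}+r^2\big).
$$

On $G$, the integrand on the left equals $(u/s)(e^u-1)$, which is at least $\frac12\min(1,u^2/s^2)$. On $G^c$, use $|Sv|\le tM$ and (5.7). The result is

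$$U_s\le C\big(r\sqrt{U_s}+r^2+\beta\big),$$

with $C$ independent of $s$ and $P$. By (5.2), there is $\delta>0$ such that $U_s\le\delta$ implies $U_s\le Cr^2$.

If $U_1>\delta$, then $U_s=\delta$ for some $s>1$, because $U_s$ is continuous and tends to zero. In that case $r^2\ge\delta/C$, and the theorem follows from $h^2\le2$.

Otherwise take $s=1$. Then $U_1\le Cr^2$ and $\beta\le\Theta(f)\le Cr^2$. Since $|u|\le tM$ on $G$,

$$h(P,P^*)^2\le CU_1+P(G^c)+P^*(G^c)\le Cr^2. \qquad∎$$

### 5.5 Proof of Theorem 2.3

Put $u_n=\ln(dP_n/dP^*)$. By induction, each $u_n$ is bounded and has the form $Sf$, and $u_n=u_{n-1}-\ln m_n$. Let

$$H_n=\mathrm{D_{KL}}(P^*\Vert P_n)=\int(e^{u_n}-1-u_n)\,dP^*.$$

Since $P_n$ and $P^*$ have the same law for the output updated at step $n$,

$$
d_n:=H_{n-1}-H_n=\int(m_n-1-\ln m_n)\,dP^*=\mathrm{D_{KL}}(P_n\Vert P_{n-1}). \tag{5.8}
$$

So $H_n$ decreases, and $J_n:=H_{n-t}-H_{n+t}$ tends to zero.

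For $n\ge t$, each constraint holds exactly at some time in $(n-t,n]$ and at some time in $(n,n+t]$. The triangle inequality and $h(P_k,P_{k-1})^2\le d_k$ give $h(Q_{j\sharp}P_n,\mu_j)^2\le tJ_n$. By Theorem 2.2,

$$
U(u_n)\le C\,h(P_n,P^*)^2\le CJ_n. \tag{5.9}
$$

*Step 1: large errors are rare relative to the decrease in entropy.* We claim that for each $\varepsilon>0$ there is $K(\varepsilon)\ge1$ such that, for every event $A$,

$$
P_k(A)\le K(\varepsilon)P_i(A)+\varepsilon(H_i-H_k),\qquad 0\le k-i\le t. \tag{5.10}
$$

For one step, put $w=1/m_k$. For $K>e$,

$$d_k=\int(w\ln w-w+1)\,dP_{k-1}\ge(\ln K-1)\,P_k(w>K).$$

Also $P_k(A)\le KP_{k-1}(A)+P_k(w>K)$, which proves the claim for one step. For several steps, use induction. Apply the one-step bound, with some constant $K_1$, to the last step, and use tolerance $\varepsilon/K_1$ for the preceding steps.

Fix $\varepsilon\in(0,1/e)$. By (5.10), Lemma 5.1 applies to $P_n$ with

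$$K=K(\varepsilon),\quad\alpha=\varepsilon J_n,\quad K'=K(\varepsilon/K),\quad\alpha'=\varepsilon J_n/K.$$

By Lemma 2.1 and (5.9), we can write $u_n=Sf$ with $\Theta(f)\le CJ_n$. Then $\beta(f)=o(J_n)$ by (5.2). For all large $n$, we therefore obtain an event $G_n$ with

$$
|u_n|\le C_\varepsilon\ \text{ on }G_n,\qquad P^*(G_n^c)\le C\varepsilon J_n, \tag{5.11}
$$

where $C$ does not depend on $\varepsilon$.

Moreover, $P_n(G_n^c)\le2P^*(G_n^c)+2h(P_n,P^*)^2\le CJ_n$. Split the integral defining $H_n$ over $G_n$ and its complement. Using (5.9) and the boundedness of $u_0$, we get

$$
H_n\le C_\varepsilon J_n+\sum_{k=1}^n\int_{G_n^c}\ln m_k\,dP^*. \tag{5.12}
$$

*Step 2: record times.* Suppose that $k^aH_k$ is unbounded for some $a>0$. Then there are arbitrarily large $n$ such that, with $H=H_{n+t}>0$,

$$H_0\le(n+t)^aH,\qquad k^aH_k\le(n+t)^aH\quad(1\le k\le n+t).$$

Taking $k=n-t$ gives $J_n\le C_aH/n$. Summation by parts gives

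$$\sum_{k=1}^nk^{a+1}d_k\le H_0+C_a\sum_{k=1}^{n-1}k^aH_k\le C_an^{a+1}H.$$

For $\tau\ge e$ and $m>0$ we have

$$\ln m\le\ln\tau+\frac4\tau(m-1-\ln m).$$

This is clear for $m\le\tau$. For $m>\tau$ it follows from $\ln(m/\tau)\le m/\tau$ and $m\le4(m-1-\ln m)$.

Apply this in the $k$-th term of (5.12) with $\tau_k=\varepsilon^{-1}(n/k)^{a+1}$. Note that $\sum_{k\le n}\ln\tau_k\le n(\ln(1/\varepsilon)+a+1)$. By (5.8) and (5.11),

$$
\begin{aligned}
H\le H_n&\le C_\varepsilon J_n+C\varepsilon J_n\sum_{k\le n}\ln\tau_k+4\sum_{k\le n}\frac{d_k}{\tau_k}\\
&\le\Big(\frac{C_{\varepsilon,a}}n+C_a\,\varepsilon\ln\frac1\varepsilon\Big)H.
\end{aligned}
$$

Choosing first $\varepsilon$ small and then $n$ large gives a contradiction. So $H_n=O(n^{-a})$ for every $a$, and Pinsker's inequality gives the bound in total variation. ∎

### 5.6 Proof of Theorem 3.1

For $x$ in the nonnegative orthant, write $|x|=\sum_ix_i$ and $X=x_3+\dots+x_l$. Let $e_1,e_2$ be the first two coordinate vectors.

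*Step 1: the outputs.* Put

$$(z_j)=\big(\tfrac12,\ \tfrac{255}{256},\ 1,\ \tfrac{257}{256},\ \tfrac32\big),\qquad(c_j)=(1,-256,510,-256,1).$$

Then $\sum c_j=\sum c_jz_j=0$. For $|x|=1$, define $D=x_1x_2+X$ and

$$\psi(z)=\Big(x_1+\frac{x_2}z+\frac X{\max(1,z)}\Big)^{-1},\qquad\tfrac12\le z\le\tfrac32.$$

Thus $\psi(z)=z/((x_1+X)z+x_2)$ for $z\le1$, and $\psi(z)=z/(x_1z+x_2+X)$ for $z\ge1$. The derivative jumps by $X$ at $z=1$. Elsewhere, $-16D\le\psi''\le-x_1x_2/2$.

The second difference $\delta_\eta=\psi(1+\eta)+\psi(1-\eta)-2\psi(1)$ therefore lies between $\eta X-16\eta^2D$ and $\eta X-\eta^2x_1x_2/2$. Consequently,

$$
\sum_jc_j\psi(z_j)=\delta_{1/2}-256\,\delta_{1/256}\le-\frac X2-\frac{x_1x_2}8+\frac D{16}\le-\frac D{16}.
$$

Define

$$Q_j(x)=\sum_{i=1}^l\frac{x_i}{z_{ji}},\qquad \Phi=\sum_{j=1}^5\frac{c_j}{Q_j},$$

where $z_{j1}=1$, $z_{j2}=z_j$, and $|z_{ji}-\max(1,z_j)|<\varepsilon_0$ for $i\ge3$. On $|x|=1$ we have $|1/Q_j-\psi(z_j)|\le C\varepsilon_0X$, with $C$ independent of $l$. For a small absolute constant $\varepsilon_0$, all $z_{ji}$ lie in $[1/2,2]$, and

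$$
\Phi\le-\frac{x_1x_2+X}{32}\ \text{ on }|x|=1,\qquad\Phi(e_1)=\Phi(e_2)=0. \tag{5.13}
$$

The function $\Phi$ is homogeneous of degree $-1$.

We require in addition that the matrices $(z_{ji})$ and $(1/z_{ji})$ have rank five, and that

$$
\prod_{i=1}^lz_{ji}=1+z_j^{\,l},\qquad j=1,\dots,5. \tag{5.14}
$$

To arrange this, start with $z_{ji}=((1+z_j^l)/z_j)^{1/(l-2)}$ for $i\ge3$. This number tends to $\max(1,z_j)$, so it is admissible for large $l$. Perturb columns $3,\dots,7$ slightly so that both $5\times5$ determinants are nonzero. Then adjust the last column to restore (5.14).

*Step 2: a singular density with smooth pushforwards.* Let

$$F=Ae^{\Phi},\qquad A=Q_1^{\,b}\,Q_2^{\,1-l-b}.$$

By (5.13), the numbers $\gamma_{ki}=-\partial_i\Phi(e_k)$ are positive for $k\in\{1,2\}$ and $i\ne k$. Since $z_1\ne z_2$, the ratio $A(e_2)/A(e_1)$ takes every positive value as $b$ varies. Choose $b$ so that

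$$w=\frac{A(e_k)}{\prod_{i\ne k}\gamma_{ki}}$$

is the same for $k=1$ and $k=2$.

Let $\Sigma_j=\{x\ge0:Q_j(x)=1\}$. Give it the measure $\nu_j$ for which $dx=s^{l-1}\,ds\,d\nu_j(\phi)$ when $x=s\phi$. In the coordinates $y=(\phi_i)_{i\ne k}$, we have $d\nu_j=z_{jk}\,dy$. The pushforward of $F\,dx$ on the orthant under $Q_j$ has density

$$\int_{\Sigma_j}A(\phi)\,e^{\Phi(\phi)/s}\,d\nu_j(\phi)=:s^{l-1}M_j(s).$$

We claim that $M_j$ is smooth up to $s=0$. Use a partition of unity on $\Sigma_j$. Away from the two vertices $z_{jk}e_k$, $k=1,2$, we have $\Phi\le-c$. That part of the integral is flat at $s=0$, meaning that all its derivatives vanish there.

Near one of the two vertices, $\Phi\le-c|y|$ in the coordinates $y$. Substitute $y=sv$, which produces the factor $s^{l-1}$. The exponent becomes $\int_0^1\nabla_y\Phi(\tau sv)\cdot v\,d\tau$. Every $s$-derivative of the integrand is bounded by a polynomial in $|v|$ times $e^{-c|v|}$. Differentiation under the integral proves the claim.

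At the vertex $z_{jk}e_k$, homogeneity gives $A=z_{jk}^{1-l}A(e_k)$ and $\partial_{y_i}\Phi=-\gamma_{ki}z_{jk}^{-2}$. This vertex therefore contributes $wz_{jk}^l$ to $M_j(0)$. By (5.14),

$$
M_j(0)=w(1+z_j^l)=w\prod_iz_{ji}. \tag{5.15}
$$

*Step 3: a smooth function with the same pushforwards.* The monomial $x^\alpha$ on the orthant has pushforward density

$$\frac{\alpha!\,\prod_iz_{ji}^{\alpha_i+1}}{(|\alpha|+l-1)!}\,s^{|\alpha|+l-1}$$

under $Q_j$. By (5.15), the positive constant $(l-1)!\,w$ matches all five values $M_j(0)$.

For $k\ge1$, the monomials $x_1^{k-1}x_i$ give vectors of coefficients that span $\mathbb R^5$, because $(z_{ji})$ has rank five. Hence a homogeneous polynomial of degree $k$ matches the $k$-th Taylor coefficients of all five $M_j$. By Borel's lemma, there is $q_0\in C^\infty(\mathbb R^l)$ whose Taylor series at the origin consists of these terms.

Let $\chi$ be a smooth cutoff on the orthant, equal to one near the origin and supported in $\{|x|<1/8\}$. By adding to $q_0$ a multiple of a bump supported away from the origin, we arrange that $\int\chi(F-q_0)\,dx=0$. The pushforward densities $r_j$ of $\chi(F-q_0)$ are smooth, flat at zero, supported in $[0,1/4]$, and have integral zero. So $R_j(s)=\int_0^sr_j$ is also smooth, flat at zero, and supported in $[0,1/4]$.

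Choose a smooth function $\zeta_j$, compactly supported in the relative interior of $\Sigma_j$, with $\int\zeta_j\,d\nu_j=1$. Put

$$W_j(x)=R_j(Q_j)\,Q_j^{1-l}\,\zeta_j(x/Q_j).$$

By flatness, $W_j$ extends by zero to a smooth function on $\mathbb R^l$ supported in the cube. Its pushforward under $Q_j$ is $R_j$.

The outputs are linearly independent, so there are vectors $v_j$ with $Q_k(v_j)=1$ for $k=j$ and $Q_k(v_j)=0$ otherwise. Integration by parts shows that $\partial_{v_j}W_j$ has pushforward $r_j$ under $Q_j$, and zero under the other outputs. Therefore

$$q=(1-\chi)F+\chi q_0+\sum_j\partial_{v_j}W_j$$

is smooth on the cube, has the same five pushforwards there as $F$, and satisfies $q(0)>0$.

*Step 4: positivity.* Choose $s_0>0$ so that $q>0$ on $\{Q_1\le s_0\}$. Let $\kappa\ge0$ be a smooth function that vanishes near zero and equals a large constant on $[s_0,\infty)$. Define

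$$\rho_\Lambda=Z^{-1}\big(q+\kappa(Q_1)F\big),\qquad p^*=Z^{-1}\big(1+\kappa(Q_1)\big)F,$$

where $Z$ is their common normalizing constant. Since $F$ is smooth and positive away from the origin, $\rho_\Lambda$ is smooth and strictly positive on $\Lambda$. The two densities have the same pushforwards.

Moreover, $g^*=\ln p^*$ equals $Sf$ with $|f_j(s)|\le C/s$. These potentials are integrable under $P_\Lambda$, so by (1.2), $p^*$ is the density of the I-projection.

On the first axis, $\Phi=0$ and $A(re_1)=r^{1-l}$, which gives assertion 1. On the cone $\{X\ge|x|/2\}$, (5.13) gives $\Phi\le-1/(64|x|)$, which gives assertion 2.

*Step 5: slow convergence.* Let $g_n=\ln(dP_n/dP_0)=-\sum_{k\le n}\ln m_k$. These functions are well defined, because $\rho_\Lambda$ is bounded above and below. Since $\int m_k\,dP_\Lambda=1$, the arithmetic–geometric mean inequality gives $\int e^{-g_n/n}\,dP_\Lambda\le1$. Hence

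$$P_\Lambda\big(g_n<-(l+1)\,n\ln n\big)\le n^{-l-1}.$$

The set $\{X\ge|x|/2,\ |x|\le(n\ln^2n)^{-1}\}$ has $P_\Lambda$-probability at least $c(n\ln^2n)^{-l}$. On it, $g^*\le-cn\ln^2n$. So for all large $n$,

$$
P_\Lambda(|g_n-g^*|>1)\ge c\,(n\ln^2n)^{-l}. \tag{5.16}
$$

Suppose that $\|P_n-P^*\|_{TV}=O(n^{-l-4})$. Then

$$\int|m_k-1|\,dP_\Lambda=\|P_k-P_{k-1}\|_{TV}=O(k^{-l-4}).$$

By Markov's inequality and a union bound, $|m_k-1|\le k^{-2}$ for all $k>n$, outside a set of probability $O(n^{-l-1})$. Outside that set, and for large $n$, we have $|g_k-g_n|\le1$ for all $k>n$.

Since $g_k\to g^*$ in probability, it follows that $P_\Lambda(|g_n-g^*|>1)=O(n^{-l-1})$. This contradicts (5.16) and proves assertion 3. ∎
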